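# PATHS AND TREES WITHOUT FLOWERS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let G be a finite simple graph with n vertices. A *matching* is a set of pairwise disjoint edges of G, and it is *maximum* if no matching has more edges. (Parallel edges do not affect the problem and can be discarded on input.) We give a short proof of the main result of Edmonds (**3**).

THEOREM. *A deterministic algorithm finds a maximum matching of G in O(n⁴) time and O(n²) memory.*

The algorithm grows a forest, as one does for bipartite graphs, and stores an alternating path for some of its vertices. General graphs require just one further rule: among the edges which spoil the certificate of maximality, take an oldest one and join the paths stored at its ends. Because the edge is oldest, the parts being joined cannot meet. No odd circuit is sought, shrunk, or expanded.

The closest earlier ideas are the path labels of Gabow (**4**) and the minimum incoming edges of Izumi, Kitamura, and Yamaguchi (**6**); see 3.1 and 3.2. No result of theirs, or of anyone else, is assumed.

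Section 2 says in what sense the proof is simpler than its predecessors. Section 3 fixes terms and assigns credit. The whole proof of the theorem is 3.0 together with 4.0–4.5. Sections 5 and 6 read off Edmonds' duality and invariance theorems from the final forest. Section 7 lowers the time to O(n³).

**2. Digression.** Simplicity cannot be proved, but one can list what a reader has to check. The simplest earlier proof known to me is the recursive form of Edmonds' argument, as in Schrijver (**11**, Chapter 24). It establishes four things:

- A matching with no augmenting path is maximum (Berge, **1**).
- A search by alternating walks produces an augmenting path or a blossom whenever an augmenting path exists.
- An augmenting path can be lifted from the graph in which the blossom is shrunk.
- If the original graph has an augmenting path, so does the shrunken one.

These are then assembled in a recursion on graphs. Duality and invariance take further argument.

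None of the four is used here. The graph never changes, and neither does a stored path during a search. We need one lemma on joining paths (4.3) and one parity count (4.1, 4.4). The same count then gives duality and invariance.

Other ways of avoiding shrinking put some structure in its place; see 3.1 and 3.2. Short proofs of the min-max formula alone, such as Sebő's (**12**), may take maximum matchings of subgraphs as given, and so do not by themselves give a time bound.

No record of speed is claimed. Much faster algorithms exist, both deterministic (**9**) and randomized (**10**). Time and memory are counted in the usual way, as operations on, and cells holding, integers of O(log n) bits.

**3. Stems.**

**3.0.** Fix a matching M. The two ends of an edge of M are *mates*, and a vertex with no mate is *exposed*. Paths have no repeated vertices. A path is *alternating* if its edges lie by turns in and out of M. Write M + P for the symmetric difference of M and the edge set of a path P.

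An alternating path P between two distinct exposed vertices is *augmenting*. In that case M + P is a matching with one more edge than M.

A *stem to v* is an alternating path S of even length, possibly zero, from an exposed vertex to v. Its last edge, if any, is in M, and it contains the mate of each of its non-exposed vertices. The matching M + S is as large as M and leaves v exposed.

**3.1.** Stems and the growth of the forest in 4.2 are taken from Edmonds (**3**). The count in 4.4 is the easy half of the theorems of Tutte (**13**) and Berge (**2**).

Witzgall and Zahn (**14**) dispensed with shrinking by maintaining a treelike arrangement of alternating paths. In Gabow's algorithm (**4**), a new path consists of one old path, an edge, and part of another old path reversed. We use the same construction. Gabow keeps track of blossoms through the first unlabelled vertex on each path, finds where two paths merge, and labels everything up to that place. We do not need this bookkeeping. Another algorithm without shrinking, in Lovász and Plummer (**8**, Chapter 9), performs exchanges among a list of matchings.

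**3.2.** The device of choosing an extremal edge into a subtree appears in the work of Izumi, Kitamura, and Yamaguchi (**6**, Theorem 2.3), on trees introduced in (**7**). They give each edge a level, defined by the lengths of shortest alternating paths. An incoming edge of least level then splits a suitable shortest path into a part outside the subtree and a part inside. Their aim is to find shortest augmenting paths, so they must prove a structure theorem about those lengths and compute them.

Our observation is that the order in which labels were assigned can replace the levels, whatever choices the search made. The property required of this order, 4.0(c), holds by construction. Moreover, when no suitable edge remains, the forest itself proves maximality. I have not found this argument in the literature.

**4. Trees and links.**

**4.0.** Let M be a matching with d exposed vertices. A *search* builds a rooted forest F in G and *labels* some of its vertices, one at a time. The label of v is a stem S(v) to v, which may use edges outside F. Let A be the set of unlabelled vertices of F. Three conditions are maintained.

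(a) *The roots of F are the exposed vertices, and every edge of M that meets F belongs to F.*

(b) *Each vertex of A has exactly one child, which is its mate and is labelled.*

(c) *Each edge of S(v) belongs to F or joins two vertices labelled before v.*

By (c), all vertices of S(v) are in F. At the start, F consists of the exposed vertices, labelled in any order by their stems of length zero.

**4.1.** A *piece* is the vertex set of a component of F − A. Its *top* is its vertex of least depth in F.

*There are d + |A| pieces, and each has an odd number of vertices.*

By (a) and (b), the tops are the d roots and the |A| mates of vertices of A. Every other labelled vertex has a labelled mate, joined to it by an edge of F. Thus M pairs off, within each piece, all the vertices except the top.

**4.2.** *If a labelled vertex u has a neighbour x outside F, one more vertex can be labelled.*

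By (a), x has a mate y, also outside F. Add x to F as a child of u, and y as a child of x. Label y with S(u) followed by x and y. Conditions (a)–(c) persist.

**4.3.** A *link* is an edge of G joining two different pieces. The *date* of an edge with both ends labelled is the time at which the second of them received its label. An *oldest* link is one of least date.

*If there is a link, then an oldest link yields either an augmenting path or a label for a vertex of A.*

Let uv be an oldest link. Name its ends so that the top b of the piece of v is at least as deep as the top of the piece of u. Let B consist of b and all its descendants in F. If b is not a root, let a be its parent; then a ∈ A and ab ∈ M.

Say that an edge *crosses* if it has exactly one end in B. No edge of F crosses except ab, when it exists. Hence each piece lies wholly inside or wholly outside B. In particular v ∈ B. Also u ∉ B, since the top of its piece is neither b nor deeper than b.

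By (c), an edge of S(u) or S(v) which is not in F has an earlier date than uv. It is therefore not a link, so its ends lie in one piece and it does not cross. Thus *S(u) and S(v) can cross only by the edge ab, and so at most once each.*

Let W be the walk which follows S(u), then uv, then S(v) backwards. By (a), a link is not in M, so W alternates.

Suppose b is a root. Neither stem crosses, so S(u) lies outside B and S(v) lies inside. Hence W is an augmenting path.

Suppose b is not a root. Then B contains no root, and both stems start outside B. The stem S(u) also ends outside B, so it never enters B. It avoids a as well, because it avoids the mate b of a. The stem S(v) ends in B, so it passes from a to b and stays in B afterwards. Hence the part of W up to a is a path. Its last edge ba is in M, so it is a stem to a, and we take it as S(a). Each of its edges is in F or joins two vertices already labelled, which gives (c). Conditions (a) and (b) are undisturbed.

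**4.4.** *If neither 4.2 nor 4.3 applies, M is maximum.*

In this case every edge of G leaving a piece goes to A. Let N be any matching. Each piece, being odd, contains a vertex which N either leaves exposed or matches into A. There are d + |A| pieces, and at most |A| vertices are matched into A. So N leaves at least d vertices exposed, and |N| ≤ |M|.

**4.5.** The algorithm is now as follows. Begin with M empty. Start a search, and apply 4.2 and 4.3 in any order. When an augmenting path P appears, replace M by M + P and start a new search. When neither rule applies, stop; M is maximum by 4.4.

There are at most n/2 + 1 searches. Every step of a search, except its last, labels a new vertex. A step takes O(n²) time: one traversal of F gives the pieces, tops, and depths; one pass over the edges finds an edge for 4.2 or an oldest link, if there is one; and one path is copied. The total is O(n⁴). The graph, the forest, and at most n stems occupy O(n²) memory. This proves the theorem.

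**4.6.** An example shows why the link must be chosen by date. Take the circuit 0, 1, 2, 3, 4 with the chord 13, and let M = {12, 34}. Rule 4.2 gives S(2) = 012 and S(3) = 043. The link 23, with v = 2, then gives S(1) = 04321.

The pieces are now {0, 1, 2} and {3}, and the links are 23 and 13. The newer link 13 would fail, since S(1) already contains 3. The older link 23 gives S(4) = 01234. Notice also that the piece {0, 1, 2} induces a path. During a search, pieces need not be blossoms.

**5. Duality.**

**5.0.** We use Edmonds' terms. A one-vertex set has *capacity* 1 and *covers* the edges at that vertex. A set of 2k + 1 vertices, k ≥ 1, has capacity k and covers the edges inside it. An *odd-set cover* is a family of such sets which together cover all edges.

**5.1** (Edmonds, **3**, 5.6). *The size of a maximum matching of G is the least total capacity of an odd-set cover.*

No set covers more edges of a matching than its capacity. So it suffices to find a cover of total capacity |M| when the algorithm stops.

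Let C be the set of vertices outside the final forest. Every edge of G meets A, lies inside a piece, or lies inside C. By 4.0 and 4.1, M consists of |A| edges meeting A, (|K| − 1)/2 edges inside each piece K, and |C|/2 edges inside C.

Take the single vertices of A and the pieces with more than one vertex. If C is non-empty, take also a single vertex c of C, and if |C| ≥ 4, take the set C − c as well. These sets cover every edge, and their total capacity is |M|.

**6. Invariance of the pieces.**

**6.0.** The final forest depends on the choices made, but its pieces and the set A do not. This is the structure theorem of Gallai (**5**) and Edmonds (**3**, 6.2). The final pieces take the place of the outer vertices of Edmonds' shrunken graph.

**6.1.** *Let D be the set of vertices left exposed by at least one maximum matching. When the algorithm stops:*

(i) *D is the set of labelled vertices;*

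(ii) *A is the set of vertices outside D with a neighbour in D;*

(iii) *the pieces are the vertex sets of the components of the subgraph induced by D;*

(iv) *for each piece K and each v ∈ K, the subgraph induced by K − v has a matching with no exposed vertex.*

Let N be a maximum matching, so that it leaves exactly d vertices exposed. The count in 4.4 is then tight. Each piece has exactly one vertex which N does not match inside the piece, and all d exposed vertices are among these. Hence every vertex of D is labelled.

Conversely, if v is labelled, M + S(v) is a maximum matching leaving v exposed. This proves (i), and taking N = M + S(v) proves (iv).

Finally, the pieces are connected, every edge leaving a piece goes to A, and every vertex of A has a labelled mate. This proves (ii) and (iii).

**7. A refinement.**

**7.0.** *The algorithm can be run in O(n³) time and O(n²) memory.*

Keep two queues during a search. When a vertex is labelled, append all its edges to the first queue, and append those leading to previously labelled vertices to the second. The second queue is thus in order of date.

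To find an edge for 4.2, discard edges from the front of the first queue until one has an end outside F. To find an oldest link, discard edges from the front of the second until one is a link, and leave that link in the queue. Since F and F − A only grow, a discarded edge can never qualify later.

Each edge enters the queues at most three times, so the queues cost O(n²) per search. Traversing F and copying a path cost O(n) per step. A search therefore takes O(n²) time, and the algorithm takes O(n³), the bound obtained by Gabow (**4**).
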